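# The exact rate of strong convergence in discounted dynamic programs without ties

Claude

*Autonomous unpublished manuscript*

Morton and Wecker (1977) and Bray (2019a) bounded the convergence rate of relative value iteration by $\beta\lambda$, the discount factor times the optimal chain's second-largest eigenvalue modulus. In their setting (finite states, compact actions, continuous primitives, and a unique optimal policy), I find the exact worst-case rate at which the loss of the computed policy vanishes. It is $\max_\theta(\beta\theta)^{1/(1-\alpha(\theta))}$, where $\theta$ ranges over the eigenvalue moduli and $\alpha(\theta)$ measures how costly it is to influence the corresponding modes. This rate never exceeds $\beta\lambda$, and it requires neither ergodicity nor smoothness. A variational form of the formula holds on general state spaces. There it is an upper bound when nearly optimal actions have nearly optimal transitions, and it is exact under an added spectral condition. It is exact in every logit model with bounded utilities.

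**Keywords.** Markov decision process, strong convergence, relative value iteration, policy loss, dynamic discrete choice.

**JEL classification.** C61, C63, C65.

## 1. Introduction

I determine how fast value iteration finds the optimal policy of a discounted dynamic program without ties. The answer rests on three observations:

1. An error in the value function distorts a decision only if the agent's action changes the expected value of that error.

2. The agent responds to such an error only if the apparent gain exceeds the cost of deviating from the optimal action.

3. These deviations create new errors. But with finitely many states, the feedback neither raises nor lowers the worst-case convergence rate.

The strong convergence theorem of Morton and Wecker (1977), proved by Bray (2019a), uses one instance of the first observation: no action changes the expected value of a constant. It yields an upper bound. Together, the three observations yield the rate itself.

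## 2. Markov decision process

I allow general state and action spaces. The model and notation are as follows:

1. $\mathbb X$ and $\mathbb A$ are measurable spaces of states and actions, and $\beta\in(0,1)$ is the discount factor.

2. $u(x,a)$ is a bounded measurable utility, and $q(x,a)$ is a transition kernel. I write $\nu f$ for $\int f\,d\nu$.

3. $\mathbb V$ is the space of bounded measurable functions on $\mathbb X$, with supremum norm $\|\cdot\|$. Operators carry the induced norm, and signed measures carry the total variation norm $\|\nu\|_1\equiv\sup_{\|f\|\le1}\nu f$.

4. A policy is a measurable map $U:\mathbb X\to\mathbb A$. It has transition operator $Q(U)$, Bellman operator $T_UV\equiv u(\cdot,U(\cdot))+\beta Q(U)V$, and value $T_U^\infty\equiv\lim_nT_U^nV$.

5. $TV(x)\equiv\max_a\{u(x,a)+\beta q(x,a)V\}$. I assume that for each $V\in\mathbb V$ some policy attains this maximum in all states. $\mathscr U(V)$ is any such policy.

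6. $V^*$ is the fixed point of $T$, $U^*\equiv\mathscr U(V^*)$, and $Q\equiv Q(U^*)$.

7. $\Delta V\equiv V-V(x_1)$ for a reference state $x_1$, and $\lambda$ is the spectral radius of $\Delta Q$. With finitely many states, $\lambda$ is the second-largest eigenvalue modulus of $Q$, counting multiplicity.

8. $g(x,a)\equiv V^*(x)-u(x,a)-\beta q(x,a)V^*\ge0$ is the cost of a one-time deviation to action $a$.

9. $D(x,a)\equiv q(x,a)-q(x,U^*(x))$ is that deviation's effect on the next state.

10. $\mathcal L(U)\equiv\|V^*-T_U^\infty\|$ is the loss from following $U$ forever. The worst-case loss after $n$ iterations is
$$L_n(s)\equiv\sup\{\mathcal L(\mathscr U(T^nV)):\|V-V^*\|\le s\}.$$

11. The rate of a nonnegative sequence is $\operatorname{rate}(c_n)\equiv\limsup_n c_n^{1/n}$.

I use two assumptions. The first is a uniform version of the absence of ties.

**Assumption 1.** $\omega(\delta)\equiv\sup\{\|D(x,a)\|_1:g(x,a)\le\delta\}$ tends to zero as $\delta\downarrow0$.

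**Assumption 2.** The set $\{|z|:z\text{ is in the spectrum of }Q\}$ contains no interval of positive length.

Both assumptions hold if $\mathbb X$ and $\mathbb A$ are compact metric spaces, $u$ is continuous, $q$ is continuous in total variation, and each state has a unique optimal action. In that case $g$ and $\|D\|_1$ are continuous, and the latter vanishes wherever the former does, which gives Assumption 1. Also, $Q$ is compact by the Arzelà–Ascoli theorem, so its spectrum is countable.

I call such a model a *finite program* when $\mathbb X$ is finite. Its action space may be a continuum. Bray's (2019a) model is a finite program.

## 3. Relative value iteration

### 3.1 *Benchmark*

Relative value iteration computes $\Delta T^nV$ instead of $T^nV$. The two have the same maximizing policies (White (1963)), so $L_n(s)$ measures the performance of both algorithms. The result to be improved is the following.

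**Proposition 1** (Morton and Wecker (1977), Bray (2019a, Proposition 3)). *In a finite program, $\|\Delta T^nV-\Delta V^*\|$ has rate at most $\beta\lambda$ for every $V$.*

It follows that the policy's loss has rate at most $\beta\lambda$.

### 3.2 *Exact strong convergence*

Define
$$\phi_t(s)\equiv\sup_{x,a}\big\{s\beta^{t+1}\|D(x,a)Q^t\|_1-g(x,a)\big\}\qquad\text{and}\qquad\rho\equiv\operatorname{rate}(\phi_t(1)).$$
Suppose an agent deviates once, follows $U^*$ for $t$ periods, and then collects a terminal value within $s$ of $V^*$. Then $\phi_t(s)$ is the most the deviation can gain. It involves only the optimal chain and the one-time deviations from it, not the changing policies of value iteration.

**Proposition 2.** *Fix $s>0$. Under Assumption 1:*

1. *$\operatorname{rate}(L_n(s))\le\rho\le\beta\lambda$.*

2. *$\|\Delta T^nV-\Delta V^*\|$ has rate at most $\beta\lambda$ for every $V$.*

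*Under Assumptions 1 and 2, and thus in every finite program:*

3. *For every $V$ and $\gamma>\rho$, there is a $W\in\mathbb V$ such that $\|T^nV-T_{U^*}^nW\|=O(\gamma^n)$.*

4. *$\operatorname{rate}(L_n(s))=\rho$.*

Part 2 contains Proposition 1. Part 3 addresses the step that Bray found unjustified in Morton and Wecker's argument, the substitution of $T_{U^*}$ for $T$. The substitution is accurate to any rate above $\rho$, provided that the starting value is also changed. Part 4, the main result, identifies the policy's rate exactly.

Three strands of earlier work come closest.

The first bounds the convergence of relative values. Akian, Gaubert, and Nussbaum (2016), extending Nussbaum (1988), use the spectral radius of a semiderivative on a Banach space. Part 2 is a linearization result of this type, and I include it for completeness. Schweitzer and Federgruen (1979), Mustafin, Sheng, and Baumann (2025), and Lee (2026) give geometric bounds for finite action sets. Several of these papers allow ties, which I do not, but their bounds do not identify the rate of the policy's loss.

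The second strand discards parts of the value function that do not affect decisions. Bray (2019b) removes functions of exogenous variables, and Aguirregabiria and Magesan (2016) iterate on Euler equations. Parts 1 and 2 remain true when $\Delta$ is replaced by any bounded operator $\Lambda$ such that
$$D(x,a)\Lambda=D(x,a)\ \text{ for all }(x,a)\qquad\text{and}\qquad\Lambda Q\Lambda=\Lambda Q,\tag{1}$$
with $\lambda$ the spectral radius of $\Lambda Q$. Differencing within each value of an exogenous variable satisfies (1). So $\rho$ is at most every bound of this form.

The third strand shows that margin or growth conditions on $g$ bound the loss by a higher power of the value error (Farahmand (2011), Hu, Kallus, and Uehara (2021), Wang, Blanchet, and Glynn (2026)). I borrow this idea. But the next subsection shows that the exact rate requires a separate power for each eigenvalue modulus.

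The proof, in the Appendix, has four steps:

1. I write the error recursion as $e_{n+1}=\beta Qe_n+R(e_n)$, with $R$ convex.

2. I use Jensen's inequality to bound $R(e_n)$ by a convolution of $\phi_t$ with the earlier remainders. This gives the upper bounds.

3. I show that a small loss forces $R$ to be nearly homogeneous, so that half of an orbit is nearly an orbit.

4. I halve repeatedly, until the dynamics are linear. This turns any geometric bound on the loss into a bound on $\phi_t$, which gives the lower bound.

### 3.3 *Finite programs*

In a finite program, $\rho$ has a closed form. Let $\Theta$ be the set of eigenvalue moduli of $Q$. Let $P_\theta$ be the real spectral projection for the eigenvalues of modulus $\theta$. Call $\alpha\in[0,1]$ *admissible* for $\theta$ if there is a $C$ such that
$$\|D(x,a)P_\theta\|_1\le C\,g(x,a)^\alpha\qquad\text{whenever }g(x,a)>0.$$
Zero is always admissible. Let $\alpha(\theta)$ be the supremum of the admissible exponents.

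**Proposition 3.** *In every finite program and for every $s>0$,*
$$\operatorname{rate}(L_n(s))=\rho=\max_{\theta\in\Theta}\,(\beta\theta)^{1/(1-\alpha(\theta))},$$
*where a term with $\alpha(\theta)=1$ is zero. In particular, when $\lambda>0$, $\rho<\beta\lambda$ if and only if $\alpha(\lambda)>0$.*

If $\lambda<1$, then $P_1$ projects onto the constants, so $DP_1=0$ and $\alpha(1)=1$. Replacing every other $\alpha(\theta)$ by zero gives the old bound $\beta\lambda$. At the other extreme, a finite action set makes every $\alpha(\theta)$ equal to one. Then $\rho=0$, in agreement with Shapiro's (1968) turnpike theorem.

The worst starting value in $L_n(s)$ may depend on $n$. The next result gives a condition under which a single starting value suffices. It also sharpens Proposition 1's conclusion about relative values to an exact order.

**Proposition 4.** *Consider a finite program.*

1. *If $\alpha(\theta)>0$ for all $\theta\in\Theta$, then $\mathcal L(\mathscr U(T^nV))$ has rate $\rho$ for some $V$.*

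2. *Suppose $\lambda>0$ and $\alpha(\lambda)>0$. Let $d$ be the size of the largest Jordan block of $\Delta Q$ with eigenvalue modulus $\lambda$. Then $\|\Delta T^nV-\Delta V^*\|=O(n^{d-1}(\beta\lambda)^n)$ for every $V$, and some $V$ attains this order.*

### 3.4 *Role of the assumptions*

*Weak continuity cannot replace continuity in total variation.* Let $\mathbb X=\mathbb A=[0,1]$, let the utility be $-a$, and let the next state be $ax$. Then $V^*=0$, the unique optimal action is zero, and $\lambda=0$. Start from $V(x)=1/(1-\log x)$, with $V(0)=0$. The iterates are continuous, so their maxima are attained. We have $T^nV(0)=0$, while playing $a=\beta^{2n}$ throughout gives
$$T^nV(1)\ge\frac{\beta^n}{1+2n^2\log(1/\beta)}-\frac{\beta^{2n}}{1-\beta}.$$
The relative value error therefore has rate $\beta$ rather than $\beta\lambda=0$.

*Part 4 of Proposition 2 can fail without Assumption 2.* Let the states be $o,0,1,2,\dots$, and let state $j$ always move to $\max(j-1,0)$. Action $0$ is free and moves $o$ to $0$. Action $a\in\{1,2,\dots\}$ costs $e^{-a^2}$ and moves $o$ to $a$ with probability $1/a$, and to $0$ otherwise. Assumption 1 holds, and taking $a=t+1$ in $\phi_t$ shows that $\rho=\beta$. But $T^nV$ is constant on $\{0,\dots,n\}$, so actions $1,\dots,n$ are not chosen at iteration $n$. Hence $L_n(s)\le e^{-(n+1)^2}$.

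*Part 2 of Proposition 4 can fail when $\alpha(\lambda)=0$.* Take two states. The first is absorbing, and the second persists with probability $(1+a)/2$. Action $a\in(0,1]$ costs $e^{-1/a}$, and action $0$ is free. Then $V^*=0$, $\lambda=1/2$, and $d=1$. From $V=(0,1/2)$ we get $T^nV=(0,y_n)$, with $\beta/2\le y_{n+1}/y_n\le\beta$. The action $a_n=1/(2\log(1/y_n))$ costs $y_n^2$, so
$$y_{n+1}/y_n\ge(\beta/2)(1+a_n)-y_n.$$
Since $\sum a_n=\infty$ and $\sum y_n<\infty$, the ratio $y_n/(\beta\lambda)^n$ diverges.

## 4. Application: Smooth programs

When the optimum is interior and nondegenerate, each $\alpha(\theta)$ is either $1/2$ or $1$. The distinction is an observability condition in the sense of Kalman (1963).

**Proposition 5.** *Consider a finite program with $\mathbb A\subset\mathbb R^\ell$. Suppose that, for each $x$, the action $U^*(x)$ is interior, $u(x,\cdot)$ and $q(x,\cdot)$ are twice continuously differentiable near it, and $g(x,\cdot)$ has a positive definite Hessian there. Let $\mu$ be the largest $\theta\in\Theta$ such that $\partial_aq(x,U^*(x))P_\theta\ne0$ for some $x$, or zero if there is none. Then $\rho=(\beta\mu)^2$, and for every $s>0$,*
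$$\operatorname{rate}\Big(\sup_{\|V-V^*\|\le s}\max_x|\mathscr U(T^nV)(x)-U^*(x)|\Big)=\beta\mu.$$

For example, consider a firm that chooses how much risk to take. Its state is $x\in\{-1,0,1\}$, its action is $a\in[0,1/2]$, and its utility is $x-(a-1/4)^2$. From state $0$ it moves to each of $\pm1$ with probability $a$. From $\pm1$ it returns to $0$ with probability $\tau\in[0,1/2)$. Otherwise it stays put.

Here $V^*(x)=x/(1-\beta(1-\tau))$ and $U^*=1/4$. The eigenvalues of $Q$ are $1$, $1-\tau$, and $1/2-\tau$. The derivative $\partial_aq(0,a)=(1,-2,1)$ annihilates the first two eigenvectors, $(1,1,1)$ and $(-1,0,1)$. Thus $\lambda=1-\tau$ but $\mu=1/2-\tau$, although the model has no exogenous variable.

Take $\beta=0.9997$ and $\tau=0.001$. A geometric sequence with rate $\beta\lambda$ needs about 10,600 steps to shrink by a factor of $10^6$. Squaring that rate, as a single growth exponent would, gives about 5,300 steps. The true rate $\rho$ gives about 10. When $\tau=0$, the chain is not ergodic and Proposition 1 offers nothing beyond discounting, yet $\rho=\beta^2/4$.

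## 5. Application: Dynamic discrete choice

Now consider Rust's (1987) logit model on an arbitrary measurable state space. There are finitely many alternatives $i$, with bounded utilities $u_i$ and kernels $q_i$. An action is a vector $p$ of choice probabilities, with
$$u(x,p)=\sum_ip_i\big(u_i(x)-\log p_i\big)\qquad\text{and}\qquad q(x,p)=\sum_ip_iq_i(x).$$
Let $E_n(s)$ be the supremum of the errors in the log odds $\log(p_i/p_j)$ of $\mathscr U(T^nV)$, over states, pairs of alternatives, and $\|V-V^*\|\le s$. Define
$$m_t\equiv\sup_{x,i,j}\|(q_i(x)-q_j(x))Q^t\|_1\qquad\text{and}\qquad\bar\mu\equiv\operatorname{rate}(m_t).$$

**Proposition 6.** *In every such model and for every $s>0$, $\operatorname{rate}(E_n(s))=\beta\bar\mu$ and $\operatorname{rate}(L_n(s))=\rho=(\beta\bar\mu)^2$.*

Assumption 1 is automatic here, and Assumption 2 is not needed. So the inner loop of a nested fixed point estimator, run by value iteration, delivers choice probabilities at worst-case rate exactly $\beta\bar\mu$.

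Whereas $\lambda$ measures how quickly the process forgets its initial state, $\bar\mu$ measures how quickly it forgets its initial choice. This resembles the finite dependence of Arcidiacono and Miller (2011), except that the continuation policy is the optimal one and the choice's effect need only decay.

## 6. Conclusion

In a finite program, each mode of the optimal chain contributes to the policy's loss according to its persistence and the cost of influencing it. The largest contribution is the exact worst-case rate. When $\lambda>0$, it equals Morton and Wecker's bound only if the cost of influencing the modes of modulus $\lambda$ has no power-law lower bound.

The results are asymptotic, and their constants depend on the model. Like $\lambda$, the rate $\rho$ depends on the optimal policy, so it does not by itself provide a stopping rule. Ties between actions with different transitions are not covered.

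## Appendix: Proofs

Assumption 1 is in force throughout; for Proposition 6 I verify it. It implies that $D(x,a)=0$ whenever $g(x,a)=0$. Set $A\equiv\beta Q$ and
$$R(f)(x)\equiv\max_a\{\beta D(x,a)f-g(x,a)\},\qquad G(f)(x)\equiv g\big(x,\mathscr U(V^*+f)(x)\big).$$
Then $T(V^*+f)=V^*+Af+R(f)$. I call $e_n\equiv T^nV-V^*$ an *orbit*. It satisfies $e_{n+1}=Ae_n+R(e_n)$ and $\|e_{n+1}\|\le\beta\|e_n\|$. With $r_{-1}\equiv e_0$ and $r_k\equiv R(e_k)$ for $k\ge0$,
$$e_n=\sum_{k=-1}^{n-1}A^{n-1-k}r_k.\tag{2}$$
Since $V^*-T_U^\infty=\sum_{t\ge0}\beta^tQ(U)^tg(\cdot,U(\cdot))$, we also have
$$\|G(e_n)\|\le\mathcal L(\mathscr U(T^nV))\le\|G(e_n)\|/(1-\beta).\tag{3}$$

**Lemma 1.** *$R$ is pointwise convex and nonnegative, and $R(0)=0$. It is $\omega(2s)$-Lipschitz on $\{\|f\|\le s\}$, and*
$$0\le R(f)-2R(f/2)\le G(f)\le R(2f).$$

*Proof.* $R(\cdot)(x)$ is a maximum of affine functions that are nonpositive at zero, one of which is identically zero. This gives the first sentence and the first inequality.

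Let $a=\mathscr U(V^*+f)(x)$. Using this action at $f/2$ and at $2f$ gives $2R(f/2)\ge R(f)-G(f)$ and $R(2f)\ge2R(f)+G(f)$. If $\|f\|\le s$, then $g(x,a)\le\beta D(x,a)f\le2s$. Hence
$$R(f)(x)-R(f')(x)\le\beta D(x,a)(f-f')\le\omega(2s)\|f-f'\|.$$
Exchanging $f$ and $f'$ completes the proof. □

**Lemma 2.** *For every $s>0$, $\phi_t(s)=\sup_{\|f\|\le s}\|R(A^tf)\|$ and $\operatorname{rate}(\phi_t(s))=\rho\le\beta$. For $\gamma>\rho$,*
$$\kappa(s)\equiv\sum_{t\ge0}\gamma^{-t-1}\phi_t(s)/s\to0\qquad\text{as }s\downarrow0.$$

*Proof.* The identity follows by exchanging suprema. It shows that $\phi_t(s)$ is nondecreasing in $s$ and that $\phi_{t+j}(s)\le\phi_t(\beta^js)$. So the rate does not depend on $s$. It is at most $\beta$ because $\|DQ^t\|_1\le2$.

The definition of $\phi_t$ shows that $\phi_t(s)/s$ is nondecreasing in $s$. Lemma 1 shows that it is at most $\omega(2s)$. Dominated convergence gives the last claim. □

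**Lemma 3.** *Let $\gamma\in(\rho,1)$. If $\kappa(s)\le1/2$ and $\|e_0\|\le s/4$, then*
$$\sum_{n\ge0}\gamma^{-n-1}\|R(2e_n)\|\le4\kappa(s)\|e_0\|.$$
*Moreover, $\|R(e_n)\|$ and $\|G(e_n)\|$ are $O(\gamma^n)$, uniformly over $e_0$ in any bounded set.*

*Proof.* Let $S_n\equiv\sum_{k=-1}^{n-1}\gamma^{-k-1}\|r_k\|$, so that $S_0=\|e_0\|$. Suppose $S_n\le2\|e_0\|$. Then the weights $2\|r_k\|/s$, for $k<n$, sum to at most one.

For $j\le n$, equation (2) expresses $2e_j$ as the combination, with these weights, of the vectors $A^{j-1-k}(sr_k/\|r_k\|)$, where $k<j$ and $r_k\ne0$. Convexity, $R(0)=0$, and Lemma 2 give
$$\|R(2e_j)\|\le2\sum_{k=-1}^{j-1}\|r_k\|\,\phi_{j-1-k}(s)/s.$$
Multiplying by $\gamma^{-j-1}$ and summing yields
$$\sum_{j=0}^n\gamma^{-j-1}\|R(2e_j)\|\le2\kappa(s)S_n\le4\kappa(s)\|e_0\|.$$
Since $0\le r_j\le R(2e_j)/2$, we get $S_{n+1}\le(1+2\kappa(s))\|e_0\|\le2\|e_0\|$. Induction proves the first claim.

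By Lemma 2, a suitable $s$ exists. Orbits from a bounded set enter the ball of radius $s/4$ within a common number of steps. The second claim now follows from Lemma 1. □

**Proof of Proposition 2, parts 1 and 2.** Lemma 3 and (3) give $\operatorname{rate}(L_n(s))\le\rho$.

Let $\Lambda$ satisfy (1), as $\Delta$ does, and let $\lambda$ be the spectral radius of $\Lambda Q$. Then $\Lambda Q^t=(\Lambda Q)^t$ for $t\ge1$, so $\|\Lambda A^t\|$ has rate $\beta\lambda$. Since $DQ^t=D\Lambda Q^t$, we have $\phi_t(1)\le2\|\Lambda A^t\|$, and so $\rho\le\beta\lambda$.

By (2), $\|\Lambda e_n\|\le\sum_{k=-1}^{n-1}\|\Lambda A^{n-1-k}\|\,\|r_k\|$. This is a convolution of two sequences with rates at most $\beta\lambda$, so its rate is at most $\beta\lambda$. □

The next two lemmas, and the operator $\Gamma$ below, use the classical Lyapunov–Perron method (see, e.g., Coffman (1964)).

**Lemma 4.** *Under Assumption 2, every nonempty open subinterval of $(0,1)$ contains numbers $\gamma<\zeta$ such that $A$ has no spectrum in $\{\gamma\le|z|\le\zeta\}$. Let $P$ be the spectral projection of $A$ for $\{|z|>\zeta\}$. There is a $K\ge1$ such that, for $\xi\in\{\gamma,\zeta\}$,*
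$$\sum_{t\ge0}\xi^{-t-1}\|A^t(I-P)\|+\sum_{t\ge0}\xi^{t-1}\|A^{-t}P\|\le K.$$
*In particular, $\|A^t(I-P)\|\le K\xi^t$ and $\|A^{-t}P\|\le K\xi^{-t}$ for $t\ge0$.*

*Proof.* The spectral moduli form a closed set with empty interior, so $\gamma$ and $\zeta$ exist. The Riesz projection $P$ is real and commutes with $A$. On the range of $I-P$, the operator $A$ has spectral radius below $\gamma$. On the range of $P$, it has an inverse with spectral radius below $1/\zeta$. Gelfand's formula makes the sums finite. □

**Lemma 5.** *Take $\gamma>\rho$ and $P$ from Lemma 4. For every orbit, the series*
$$w(e_0)\equiv\sum_{k\ge-1}A^{-k-1}Pr_k$$
*converges, and $\|e_n-A^nw(e_0)\|=O(\gamma^n)$. If $\mathbb X$ is finite, then every sufficiently small vector in the range of $P$ equals $w(e_0)$ for some $e_0$.*

*Proof.* Apply Lemma 3 with a number in $(\rho,\gamma)$. It shows that $\sum_k\gamma^{-k-1}\|r_k\|$ converges uniformly on bounded sets of $e_0$. So $w$ is well defined and continuous. By (2),
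$$e_n-A^nw(e_0)=\sum_{k=-1}^{n-1}A^{n-1-k}(I-P)r_k-\sum_{k\ge n}A^{n-1-k}Pr_k,$$
which has norm at most $K\gamma^n\sum_k\gamma^{-k-1}\|r_k\|$.

Now let $\mathbb X$ be finite. Choose $s$ with $\kappa(s)\le1/(4K)$, and let $B$ be the closed ball of radius $s/4$ in the range of $P$. For $e\in B$, Lemma 3 gives $\|w(e)-e\|\le2K\kappa(s)\|e\|\le s/8$. Let $v$ lie in the range of $P$, with $\|v\|\le s/8$. Then $e\mapsto v+e-w(e)$ maps $B$ continuously into itself. Brouwer's theorem gives an $e$ with $w(e)=v$. □

**Proof of Proposition 2, part 3.** Lemma 4 supplies values of $\gamma$ arbitrarily close to $\rho$ from above. Set $W=V^*+w(e_0)$. Then $T_{U^*}^nW=V^*+A^nw(e_0)$, and Lemma 5 applies. □

**Proof of Proposition 2, part 4.** Suppose $\operatorname{rate}(L_n(s))<\rho$. Take $\gamma,\zeta,P,K$ from Lemma 4, with
$$\operatorname{rate}(L_n(s))<\gamma<\zeta<\rho,$$
and define $\eta>0$ by $\gamma=\zeta^{1+\eta}$. Reducing $s$ cannot increase $L_n(s)$, so I may assume that $\epsilon\equiv\omega(2s)\le1/(2K)$. By (3), there is a $C_0\ge s$ such that
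$$\|G(e_k)\|\le C_0\gamma^k\quad\text{for all }k\ge0\text{ and all orbits with }\|e_0\|\le s.\tag{4}$$
I will deduce that $\rho\le\gamma$.

*Step 1: Truncation.* Let $\widetilde R(f)$ be $R$ evaluated at the pointwise truncation of $f$ to $[-s,s]$. By Lemma 1, $\widetilde R$ is $\epsilon$-Lipschitz on $\mathbb V$, $0\le\widetilde R\le\epsilon s$, and $\|\widetilde R(f)\|\le\omega(2\|f\|)\|f\|$. Set $H(f)\equiv\widetilde R(f)-2\widetilde R(f/2)$. Then
$$\|H(f)\|\le s\ \text{ for all }f,\qquad\|H(f)\|\le\|G(f)\|\ \text{ if }\|f\|\le s.\tag{5}$$

*Step 2: A family of solutions with an infinite past.* Fix $n\ge0$ and $f$ with $\|f\|\le1$. Consider sequences $y=(y_k)_{-\infty<k\le n}$ in $\mathbb V$, with norms $|y|_\xi\equiv\sup_k\xi^{-k}\|y_k\|$ for $\xi\in\{\gamma,\zeta\}$. A finite $\zeta$-norm implies a finite $\gamma$-norm. Define
$$(\Gamma y)_k\equiv\sum_{j<k}A^{k-1-j}(I-P)y_j-\sum_{j=k}^nA^{k-1-j}Py_j.$$
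Lemma 4 gives $|\Gamma y|_\xi\le K|y|_\xi$. Direct subtraction gives $(\Gamma y)_{k+1}=A(\Gamma y)_k+y_k$ for $k<n$.

Let $v_k\equiv A^kPf$. Then $\|v_k\|\le K\zeta^k$ for $k\le0$, so $|v|_\zeta<\infty$. For $\sigma>0$, the map
$$\Phi_\sigma(y)_k\equiv\sigma^{-1}\widetilde R\big(\sigma(v+\Gamma y)_k\big)$$
is a contraction with modulus $1/2$ in both sequence spaces. By uniqueness it has the same fixed point $y^\sigma$ in both. The sequence $e^\sigma\equiv\sigma(v+\Gamma y^\sigma)$ satisfies
$$e^\sigma_{k+1}=Ae^\sigma_k+\widetilde R(e^\sigma_k)\qquad(k<n).\tag{6}$$

Let $h(\sigma)\equiv|y^\sigma|_\gamma$. The sequence $\sigma y^\sigma$ is the fixed point of the contraction $y\mapsto\widetilde R(\sigma v+\Gamma y)$, applied termwise. It is therefore Lipschitz in $\sigma$, and $h$ is continuous.

Also, $|y^\sigma|_\zeta\le2\epsilon|v|_\zeta$, so $\|e^\sigma_k\|\le\sigma M\zeta^k$ with $M\equiv2|v|_\zeta$. Hence
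$$h(\sigma)\le M\sup_{k\le n}\,(\zeta/\gamma)^k\,\omega(2\sigma M\zeta^k).$$
Each term tends to zero with $\sigma$. The terms are uniformly small as $k\to-\infty$, because $\omega\le2$. Therefore $h(\sigma)\to0$ as $\sigma\downarrow0$.

*Step 3: Halving.* I claim there is a $C_1$, independent of $n$ and $f$, such that
$$h(\sigma)\le h(\sigma/2)+C_1\sigma^\eta\qquad\text{whenever }h(\sigma)\le1\text{ and }\sigma\le s/(2K).\tag{7}$$

Take such a $\sigma$. For $0\le k\le n$, we have $\zeta^{-k}\|y^\sigma_k\|\le h(\sigma)\le1$. For $k<0$, we have
$$\zeta^{-k}\|y_k^\sigma\|\le\epsilon\big(K+K|y^\sigma|_\zeta\big)\le\big(1+|y^\sigma|_\zeta\big)/2.$$
Thus $|y^\sigma|_\zeta\le1$, and so $\|e^\sigma_k\|\le2K\sigma\zeta^k$ for $k\le0$.

Let $j\ge0$ be the largest integer with $2K\sigma\zeta^{-j}\le s$. Then $\|e^\sigma_{-j}\|\le s$. On the ball of radius $s$, (6) is the true error recursion, which preserves that ball. So $e^\sigma$ is a true orbit from time $-j$ to time $n$.

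By (4) and (5), $\|H(e_k^\sigma)\|\le C_0\gamma^{k+j}$ for $-j\le k\le n$. The same bound holds for $k<-j$, because $\|H\|\le s\le C_0$. The maximality of $j$ gives $\zeta^j<2K\sigma/(s\zeta)$. Hence
$$|H(e^\sigma)|_\gamma\le C_0\gamma^j\le C_0\big(2K\sigma/(s\zeta)\big)^{1+\eta}.$$
Finally, $y^\sigma-\Phi_{\sigma/2}(y^\sigma)=H(e^\sigma)/\sigma$. Since $\Phi_{\sigma/2}$ contracts with modulus $1/2$,
$$|y^\sigma-y^{\sigma/2}|_\gamma\le2|H(e^\sigma)|_\gamma/\sigma.$$
This proves (7), with $C_1=2C_0(2K/(s\zeta))^{1+\eta}$.

*Step 4: A uniform bound.* Choose $\sigma_0\in(0,s/(2K)]$ with $C_1\sigma_0^\eta<1-2^{-\eta}$. This choice does not depend on $n$ or $f$.

Suppose $h$ reaches one on $(0,\sigma_0]$. By Step 2, there is a smallest $\sigma$ at which it does. Applying (7) at $\sigma,\sigma/2,\sigma/4,\dots$ and using $h(0+)=0$ gives
$$1=h(\sigma)\le C_1\sigma^\eta/(1-2^{-\eta})<1,$$
which is impossible. So $h(\sigma_0)<1$.

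*Step 5: Return to the linear iteration.* Step 4 gives $\|\widetilde R(e_n^{\sigma_0})\|\le\sigma_0\gamma^n$ and
$$\|e_n^{\sigma_0}-\sigma_0A^nf\|=\sigma_0\|(\Gamma y^{\sigma_0})_n-A^n(I-P)f\|\le2K\sigma_0\gamma^n.$$
Since $\|\sigma_0A^nf\|\le s$, the Lipschitz bound yields
$$\|R(\sigma_0A^nf)\|=\|\widetilde R(\sigma_0A^nf)\|\le2\sigma_0\gamma^n.$$
This holds for all $n$ and all $\|f\|\le1$. By Lemma 2, $\rho\le\gamma$, a contradiction. □

For a finite program, write $\rho_\theta\equiv(\beta\theta)^{1/(1-\alpha(\theta))}$, with $\rho_\theta=0$ if $\alpha(\theta)=1$.

**Lemma 6.** *In a finite program, for every $\theta\in\Theta$ and $s>0$, the sequence*
$$\psi_t\equiv\sup\{\|R(A^tw)\|:w=P_\theta w,\ \|w\|\le s\}$$
*has rate at least $\rho_\theta$.*

*Proof.* I may assume $\theta>0$ and $\alpha(\theta)<1$. Fix $\alpha\in(\alpha(\theta),1)$ and $b\in(0,\beta\theta)$. Since $\alpha$ is not admissible, there are state-action pairs whose effects $D_i$ and costs $g_i>0$ satisfy $\|D_iP_\theta\|_1\ge i\,g_i^\alpha$ for $i=1,2,\dots$. This forces $g_i\to0$.

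Choose $c>0$ so that $cb^t\|A^{-t}P_\theta\|\le s$ for all $t\ge0$. Taking $w=cb^tA^{-t}P_\theta f$ and maximizing over $\|f\|\le1$ gives
$$\psi_t\ge\beta cb^t\|D_iP_\theta\|_1-g_i.$$
Let $t_i$ be the largest integer with $b^{t_i}\ge g_i^{1-\alpha}$. Then $t_i\to\infty$, and for large $i$,
$$\psi_{t_i}\ge(\beta ci-1)g_i\ge g_i>b^{(t_i+1)/(1-\alpha)}.$$
So $\operatorname{rate}(\psi_t)\ge b^{1/(1-\alpha)}$. Let $b\uparrow\beta\theta$ and $\alpha\downarrow\alpha(\theta)$. □

**Proof of Proposition 3.** The first equality is part 4 of Proposition 2. Lemmas 2 and 6 give $\rho\ge\max_\theta\rho_\theta$.

For the converse, choose for each $\theta$ an admissible $\alpha_\theta<1$ and a $b_\theta\in(\beta\theta,1)$. There is a $C$ such that, whenever $g>0$,
$$\beta^{t+1}\|DQ^t\|_1\le\sum_\theta\|DP_\theta\|_1\|A^tP_\theta\|\le C\sum_\theta b_\theta^tg^{\alpha_\theta}.$$
For $M\ge0$ and $\alpha\in[0,1)$,
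$$\sup_{g>0}(Mg^\alpha-g)\le M^{1/(1-\alpha)},\tag{8}$$
because the expression is positive only if $g^{1-\alpha}<M$. Split the cost $g$ equally among the $N\equiv|\Theta|$ terms. Then (8) gives
$$\phi_t(1)\le\sum_\theta(NCb_\theta^t)^{1/(1-\alpha_\theta)}.$$
Take rates, and let $b_\theta\to\beta\theta$ and $\alpha_\theta\to\alpha(\theta)$. This gives $\rho\le\max_\theta\rho_\theta$.

For the last claim, note that a modulus above $\lambda$ exists only if $\lambda<1$. That modulus is one, and then $DP_1=0$ and $\rho_1=0$. Moduli below $\lambda$ have $\rho_\theta<\beta\lambda$. And $\rho_\lambda<\beta\lambda$ exactly when $\alpha(\lambda)>0$. □

**Proof of Proposition 4.** *Part 1.* The case $\rho=0$ is immediate. Otherwise take $\theta$ with $\rho_\theta=\rho$, so that $\beta\theta=\rho^{1-\alpha(\theta)}$. Fix $\alpha_0>0$ below every $\alpha(\theta')$, $\theta'\in\Theta$. Then $\|D\|_1\le Cg^{\alpha_0}$ for some $C$, and (8) gives $\|R(f)\|\le(C\|f\|)^{1/(1-\alpha_0)}$.

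Apply Lemma 4 in the interval $(\rho,\rho^{1-\alpha_0})$. This interval lies below $\beta\theta$, so the range of $P$ contains that of $P_\theta$. By Lemma 5, each small $w$ in the range of $P_\theta$ has an orbit $e_n=A^nw+z_n$ with $\|z_n\|=O(\gamma^n)$.

Suppose this orbit's loss has rate $\rho'<\rho$. At the chosen actions,
$$0\le R(e_n)\le\beta DP_\theta A^nw+\beta Dz_n.$$
These actions cost at most $\|G(e_n)\|$, so (3) implies
$$\operatorname{rate}(\|R(e_n)\|)\le\max\big\{(\rho')^{\alpha(\theta)}\beta\theta,\ (\rho')^{\alpha_0}\gamma\big\}<\rho.$$
Also, $\|R(-z_n)\|$ has rate at most $\gamma^{1/(1-\alpha_0)}<\rho$. By convexity, $2R(A^nw/2)\le R(e_n)+R(-z_n)$. So $\|R(A^nw/2)\|$ has rate below $\rho$.

Take a basis of small vectors $w_i$ for the range of $P_\theta$. The convex hull of the vectors $\pm w_i/2$ contains a ball about zero in that range. If the orbits of all the $\pm w_i$ had loss rates below $\rho$, convexity would contradict Lemma 6. So one of them has loss rate at least $\rho$, and Proposition 2 gives equality.

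*Part 2.* Proposition 3 gives $\rho<\beta\lambda$. Apply Lemmas 4 and 5 in the interval $(\rho,\beta\lambda)$. For $n\ge1$,
$$\Delta e_n=(\beta\Delta Q)^nw(e_0)+O(\gamma^n).$$
The Jordan form of $\Delta Q$ gives the upper bound. It also gives a real vector $f$ for which $\|(\beta\Delta Q)^nf\|$ has exact order $n^{d-1}(\beta\lambda)^n$. Since $\|A^n(I-P)f\|=O(\gamma^n)$, the vector $Pf$ has the same property. By Lemma 5, a small positive multiple of $Pf$ equals $w(e_0)$ for some $e_0$. □

**Proof of Proposition 5.** The Hessian condition, compactness, and uniqueness place $g(x,a)$ between two positive multiples of $|a-U^*(x)|^2$. Taylor's theorem gives
$$D(x,a)P_\theta=(a-U^*(x))'\,\partial_aq(x,U^*(x))P_\theta+O(|a-U^*(x)|^2).$$
If the linear term vanishes for every $x$, then $\alpha(\theta)=1$. Otherwise $\alpha(\theta)=1/2$, since $U^*(x)$ is interior. Proposition 3 gives $\rho=(\beta\mu)^2$. By (3), the loss lies between two positive multiples of the squared maximal action error, which gives the second claim. □

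**Proof of Proposition 6.** Write $p^*=U^*(x)$. The logit formula gives $g(x,p)=\sum_ip_i\log(p_i/p_i^*)$. Pinsker's inequality then gives $g(x,p)\ge\|p-p^*\|_1^2/2$. Since $D(x,p)=\sum_i(p_i-p_i^*)(q_i(x)-q_1(x))$,
$$\|D(x,p)Q^t\|_1\le m_t\sqrt{2g(x,p)}.$$
The case $t=0$ verifies Assumption 1. With $b_t\equiv\beta^{t+1}m_t$, we also get $\phi_t(s)\le s^2b_t^2/2$. Hence $\rho\le(\beta\bar\mu)^2$.

Fix $\gamma\in(\beta\bar\mu,1)$. Then $b_t=O(\gamma^t)$ and $\kappa(\sigma)=O(\sigma)$. For small $\sigma$ and $\|e_0\|\le\sigma$, Lemma 3 with radius $4\sigma$ gives
$$\sum_{k\ge0}\gamma^{-k-1}\|r_k\|\le2\kappa(4\sigma)\sigma=O(\sigma^2).$$
The log-odds error at iteration $n$ is $\beta(q_i(x)-q_j(x))e_n$. By (2), it differs from $\beta(q_i(x)-q_j(x))A^ne_0$ by at most $\sum_{k=0}^{n-1}b_{n-1-k}\|r_k\|$. So there are $C,\sigma_0>0$ such that
$$|E_n(\sigma)-\sigma b_n|\le C\sigma^2\gamma^n\qquad\text{for all }n\text{ and all }\sigma\le\sigma_0.\tag{9}$$

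Since $E_{n+j}(s)\le E_n(\beta^js)$, inequality (9) gives $\operatorname{rate}(E_n(s))\le\gamma$.

For the lower bound, set $\sigma_n=cb_n\gamma^{-n}$. Choose $c\in(0,1/(2C)]$ so small that $\sigma_n\le\min(s,\sigma_0)$ for all $n$. Then (9) gives
$$E_n(s)\ge E_n(\sigma_n)\ge cb_n^2\gamma^{-n}/2,$$
so $\operatorname{rate}(E_n(s))\ge(\beta\bar\mu)^2/\gamma$. Letting $\gamma\downarrow\beta\bar\mu$ proves that $\operatorname{rate}(E_n(s))=\beta\bar\mu$.

Finally, the utilities are bounded and $\|e_n\|\le s$, so the choice probabilities are uniformly bounded away from zero. The log odds are therefore Lipschitz in $p$. By Pinsker's inequality and (3), $L_n(s)\ge c'E_n(s)^2$ for some $c'>0$. Part 1 of Proposition 2 now gives
$$(\beta\bar\mu)^2\le\operatorname{rate}(L_n(s))\le\rho\le(\beta\bar\mu)^2.\qquad\square$$
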